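# EQUILIBRIUM CONSTRAINTS WITH PRESCRIBED FEASIBLE SETS UNDER THE FREDHOLM QUALIFICATION CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich's optimality conditions for multiobjective problems with equilibrium constraints rest on the Fredholm qualification condition, which requires an adjoint generalized equation to have only the trivial solution. For a smooth equation with $d$ parameters, this condition makes the solution set a $d$-dimensional manifold. We ask what it implies for constraints generated by convex potentials, and find that with five auxiliary parameters every nonempty closed set occurs. Given such a set $C\subset\mathbb R^k$, we construct a linear mapping $q$ and a strongly convex $C^{1,1}$ function $\psi$ for which $0\in q(x,y)+\partial\psi(y)$ is solvable exactly when $x\in C\times\{0\}\subset\mathbb R^{k+5}$. The solution is then unique and satisfies the Fredholm condition. If $C$ is a finite union of polyhedra, for instance a point, then $\psi$ can be taken piecewise linear-quadratic. The derivative $\nabla_xq$ has corank three, and this is sharp: with smooth data and at least one parameter, the Fredholm condition excludes isolated feasible points in corank at most two.

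**Key words.** equilibrium constraints – Fredholm qualification condition – second-order subdifferentials – metric regularity – piecewise linear-quadratic functions – Lipschitz quotients

**Mathematics Subject Classification (2020):** 49J53, 49J52, 90C33, 90C29

## 1 Introduction

The subject of this paper is the feasible set $\Sigma$ of an equilibrium constraint

$$0\in q(x,y)+(\partial\psi\circ g)(x,y), \tag{1.1}$$

where $x\in\mathbb R^d$ is a parameter, $y\in\mathbb R^l$ is the decision variable, $q,g\colon\mathbb R^{d+l}\to\mathbb R^l$ are $C^1$ mappings, and $\psi$ is a proper, lower semicontinuous, convex function. This is a generalized equation in the sense of Robinson [12]. It becomes a parametric variational inequality when $g(x,y)=y$ and $\psi$ is an indicator function.

Mordukhovich [11] derived necessary conditions for multiobjective optimization problems with equilibrium constraints (MOPECs), assuming that an adjoint generalized equation has only the trivial solution. He named this the *Fredholm qualification condition*, after the role of the adjoint equation in the solvability of integral equations.

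In the linear theory a trivial adjoint kernel has two consequences. Every right-hand side is attained, and the solutions form a space whose dimension is the index, here $d$. The first consequence survives for (1.1) as metric regularity. We ask what survives of the second: *which sets can be feasible sets under the Fredholm qualification condition?*

The known results point toward a dimension formula. Stronger conditions of Clarke type make complementarity feasible sets Lipschitz manifolds; see Jongen, Rückmann and Shikhman [6]. For $d=0$, metric regularity implies strong regularity of variational inequalities over polyhedra (Dontchev and Rockafellar [5]) and over $C^2$-cone reducible sets (Ma and Sun [8]). The examples in [7, 8] show that local uniqueness can fail for other convex potentials, but their solution sets still have the expected dimension zero.

Without a potential, metrically regular Lipschitz mappings can have fibers of the wrong dimension. The cone over the Hopf map sends $\mathbb R^4$ onto $\mathbb R^3$ with an isolated zero (cf. [9, §11]). Csörnyei [4] found such a mapping from $\mathbb R^3$ to $\mathbb R^2$ with a plane in one fiber. These examples do not transfer directly to (1.1). A Lipschitz mapping $F$ is the partial gradient of $\langle w,F(x)\rangle$, but this function is generally not $C^{1,1}$ and cannot be convexified by adding a quadratic.

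Our main result is that, up to a linear embedding, *every* nonempty closed set $C\subset\mathbb R^k$ is the feasible set of a constraint (1.1) that satisfies the Fredholm condition at all feasible points. The constraint has $d=k+5$ parameters, linear $q$ and $g$, and a strongly convex $C^{1,1}$ potential. Finite unions of polyhedra are obtained with piecewise linear-quadratic potentials. In particular, a piecewise affine system of this form with five parameters can satisfy the Fredholm condition and be unsolvable for every $x\ne0$.

Section 2 collects the tools. In Section 3 we construct a homogeneous potential whose partial gradient is metrically regular on a union of two convex cones and vanishes there only at the origin. Section 4 contains the main theorem and its consequences for variational inequalities and MOPECs. Section 5 shows that isolated feasible points cannot occur in corank below three, or with piecewise linear potentials, or with cone reducible sets.

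Our notation follows [10, 13]. The Euclidean norm is $|\cdot|$, and $A^*$ is the adjoint of $A$. A function is $C^{1,1}$ if its gradient is globally Lipschitz. A $C^1$ function is *piecewise linear-quadratic* (PLQ) if its gradient is piecewise affine with finitely many polyhedral pieces.

## 2 Generalized Differentiation and Metric Regularity

We write $\widehat N$ and $N$ for the Fréchet and limiting normal cones, $\partial$ for the limiting subdifferential, and $D^*$ for the coderivative. The second-order subdifferential is $\partial^2\psi:=D^*\partial\psi$, so that

$$u^*\in\partial^2\psi(y,p)(u)\iff (u^*,-u)\in N\big((y,p);\operatorname{gph}\partial\psi\big).$$

For a locally Lipschitz mapping $F$ one has the scalarization formula $D^*F(z)(u)=\partial\langle u,F\rangle(z)$. In particular,

$$\partial^2\psi(y)(u)=\partial\langle u,\nabla\psi\rangle(y)\quad\text{for }\psi\in C^{1,1}. \tag{2.1}$$

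With $G:=(g,-q)$ and $D:=\operatorname{gph}\partial\psi$, the feasible set is $\Sigma=G^{-1}(D)$.

**Definition 2.1 (Fredholm qualification condition).** The constraint (1.1) satisfies the *Fredholm condition* at $(\bar x,\bar y)\in\Sigma$ if

$$N\big(G(\bar x,\bar y);D\big)\cap\ker\nabla G(\bar x,\bar y)^*=\{0\}. \tag{2.2}$$

The *corank* of the constraint at this point is $\dim\ker\nabla G(\bar x,\bar y)^*$.

Condition (2.2) combines the Fredholm and second-order qualification conditions of [11, Theorem 5.2]. When $g(x,y)=y$, the second of these is automatic and the corank is that of $\nabla_xq$. In this case (2.2) says that

$$0\in\nabla q(\bar x,\bar y)^*u+\{0\}\times\partial^2\psi\big(\bar y,-q(\bar x,\bar y)\big)(u)\ \Longrightarrow\ u=0. \tag{2.3}$$

By the coderivative criterion [10, Theorem 4.18], a locally Lipschitz mapping $F$ between Euclidean spaces is metrically regular around $z$ if and only if

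$$0\in\partial\langle u,F\rangle(z)\ \Longrightarrow\ u=0. \tag{2.4}$$

Following [1], we call a Lipschitz mapping $F\colon A\to B$ between closed subsets of Euclidean spaces a *Lipschitz quotient* if, for some constant $L$,

$$\operatorname{dist}\big(z,F^{-1}(p)\big)\le L|F(z)-p|\quad\text{for all }z\in A,\ p\in B.$$

A composition of Lipschitz quotients is again a Lipschitz quotient.

Let $\mathcal X_n$ be the Banach space of $C^{1,1}$ functions on $\mathbb R^n$ that are positively homogeneous of degree two, normed by the Lipschitz constant of the gradient.

**Lemma 2.2 (homogeneous PLQ approximation).** *Let $n\ge3$. Every function in $\mathcal X_n$ that is $C^\infty$ away from the origin is a limit in $\mathcal X_n$ of PLQ functions.*

**Proof.** Let $\mathcal V$ be the closure of the PLQ members of $\mathcal X_n$. It is an $O(n)$-invariant subspace.

These members are uniformly dense among continuous functions on the unit sphere. Indeed, a function in $\mathcal X_n$ is a difference of two convex functions in $\mathcal X_n$. Each of those is the square of a gauge, and so is a uniform limit on the sphere of squares of polyhedral gauges. The Moreau envelopes of the latter approximate them uniformly on the sphere and are PLQ members of $\mathcal X_n$ [13, Proposition 12.30].

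Next take a PLQ function $\beta\in\mathcal X_n$ and a continuous function $\mu$ on $O(n)$. We claim that the Haar integral $\beta_\mu:=\int(\beta\circ R)\,\mu(R)\,dR$ belongs to $\mathcal V$. Partition $O(n)$ into finitely many Borel sets $A_i$ of diameter at most $\varepsilon$, and choose $R_i\in A_i$. At almost every unit vector $\xi$, the Hessians of $\beta_\mu$ and of the PLQ function $\sum_i(\beta\circ R_i)\int_{A_i}\mu$ differ by

$$\sum_i\int_{A_i}\big[R^*\nabla^2\beta(R\xi)R-R_i^*\nabla^2\beta(R_i\xi)R_i\big]\mu(R)\,dR .$$

The Hessian of $\beta$ is bounded, and it is locally constant off finitely many hyperplanes. The integrand is therefore $O(\varepsilon)$ unless $R\xi$ lies within $\varepsilon$ of those hyperplanes. The measure of the exceptional $R$ tends to zero uniformly in $\xi$, which proves the claim.

The spaces of spherical harmonics are irreducible and pairwise inequivalent. Hence the projection onto any one of them has the form $\beta\mapsto\beta_\mu$, with $\mu$ a multiple of its character. By uniform density, this projection is nonzero for some PLQ $\beta$. Irreducibility now shows that $\mathcal V$ contains the homogeneous extensions of all spherical harmonics. Their span is dense in $C^2$ of the sphere, and the lemma follows. △

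## 3 Homogeneous Potentials with Regular Partial Gradients

The construction starts from a submersion of $\mathbb R^4$ onto the sphere $S^2$ that remains open when restricted to a union of two ellipsoids. The idea is related to Saeki's elimination of definite folds of maps into $S^2$ [14]. Here the fold of each ellipsoid is hidden inside the other one.

Write $\theta=(a,b)\in\mathbb C^2=\mathbb R^4$. Identify the unit sphere $S^2\subset\mathbb R^3$ stereographically with $\mathbb C\cup\{\infty\}$, and put

$$H(a,b):=\frac{a+b}{1-a\bar b}.$$

Since $|a+b|^2+|1-a\bar b|^2=(1+|a|^2)(1+|b|^2)$, this is a smooth mapping into $S^2$. It is a submersion because it is a Möbius transformation in $a$. Regarding $H$ as $\mathbb R^3$-valued, we thus have $\operatorname{rge}\nabla H(\theta)=H(\theta)^\perp$.

Introduce the quadratic forms

$$X_0:=|a|^2+|b|^2,\qquad X_1+iX_2:=2a\bar b,\qquad X_3:=|a|^2-|b|^2,$$

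which satisfy $X_0^2=X_1^2+X_2^2+X_3^2$. For $j=\pm1$ define the norms

$$\gamma_j:=\tfrac12\sqrt{Q_j},\qquad Q_j:=X_0+\tfrac j2X_2 . \tag{3.1}$$

Note that $|\theta|\le\sqrt8\,\gamma_j(\theta)$.

**Lemma 3.1 (two ellipsoids).** *If $\gamma_j(\theta)=1$ and $\nabla\gamma_j(\theta)\in\operatorname{rge}\nabla H(\theta)^*$, then $\gamma_{-j}(\theta)<1$.*

**Proof.** By assumption $Q_j(\theta)=4$, and $dQ_j$ vanishes on the tangent space to the fiber of $H$ at $\theta$. We must show that $jX_2>0$. Consider the height function

$$h:=\frac{|a+b|^2}{(1+|a|^2)(1+|b|^2)}=\frac{X_0+X_1}{\Delta},\qquad \Delta:=1+X_0+\frac{X_1^2+X_2^2}4 .$$

If $h=0$, the fiber contains the ray through $\theta$, along which $Q_j$ has nonzero derivative. If $h=1$, then $a\bar b=1$, so $X_1=2$, $X_2=0$, $X_0=4$ and $X_3\ne0$. The fiber then contains the curve $(e^ta,e^{-t}b)$, along which $Q_j$ has derivative $2X_3\neq0$. Hence $0<h<1$.

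The assumption gives $dQ_j=\omega\circ dH$ for a covector $\omega$ on $S^2$. Multiplication of $\theta$ by $e^{it}$ preserves $Q_j$ and rotates $H$ about the polar axis. Thus $\omega$ annihilates the direction of this rotation, and $dQ_j$ is a nonzero multiple of $dh$. The mapping $(X_1,X_2,X_3)$ is a submersion off the origin, so the same proportionality holds when $Q_j$ and $h$ are viewed as functions on $\mathbb R^3\setminus\{0\}$.

Suppose that $X_3\ne0$. Then $(X_0,X_1,X_2)$ are local coordinates, in which

$$\Delta\,dh=\big(1-h,\ 1-hX_1/2,\ -hX_2/2\big),\qquad dQ_j=(1,\ 0,\ j/2).$$

Proportionality forces $X_1=2/h$ and $X_2=-j(1-h)/h$. This yields the contradiction

$$0=X_0+X_1-h\Delta=(1-h)\Big(X_0+\frac{3+5h}{4h}\Big)>0 .$$

Therefore $X_3=0$. On this plane write $X_1+iX_2=pe^{i\phi}$, where $|\phi|<\pi$ because $h>0$. Then $h=4p(1+\cos\phi)/(p+2)^2$, and the curve $Q_j=4$ is given by $p=8/(2+j\sin\phi)>2$. The derivative of $\log h$ along this curve vanishes, which means that

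$$\tan\frac\phi2=\frac{p-2}{p+2}\cdot\frac{j\cos\phi}{2+j\sin\phi}.$$

The right-hand side has modulus less than one, so $|\phi|<\pi/2$. It therefore has the sign of $j$, and hence $jX_2>0$. △

Now let $\xi=(m,v,w)\in\mathbb R\times\mathbb R^4\times\mathbb R^3$. With any pair of norms $\gamma_{\pm1}$ on $\mathbb R^4$ we associate

$$\gamma:=\min\{\gamma_1,\gamma_{-1}\},\qquad K_j:=\{\xi\mid m\ge\gamma_j(v)\},\qquad K:=K_1\cup K_{-1}. \tag{3.2}$$

The normals to the convex cone $K_j$ at $\xi$ are the vectors $\mu(-1,\nu,0)$ with $\mu\ge0$, $\nu\in\partial\gamma_j(v)$ and $\mu(m-\gamma_j(v))=0$.

We next extend $mH(v/m)$ to a partial gradient in $w$. The argument of $H$ is contracted to zero very slowly as $|w|/m$ grows.

**Lemma 3.2 (smooth homogeneous potential).** *Take the norms (3.1). There is $\Psi_0\in\mathcal X_8$, of class $C^\infty$ off the origin, such that $F_0:=\nabla_w\Psi_0$ satisfies*

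$$F_0(\xi)\ne0\quad\text{and}\quad 0\notin\nabla F_0(\xi)^*u+N(\xi;K_j) \tag{3.3}$$

*whenever $\xi\in K\setminus\{0\}$, $\gamma_j(v)=\gamma(v)$ and $|u|=1$.*

**Proof.** Given $\eta\in(0,1/2)$, choose a $C^\infty$ function $\alpha\colon[0,\infty)\to[\eta,1]$ with

$$\alpha=1\text{ near }0,\qquad \alpha=\eta\text{ on }[\eta,\infty),\qquad |s\alpha'(s)|\le\eta .$$

A sufficiently slowly varying function of $\log s$ will do. Define

$$T(s):=\exp\int_1^s\frac{dr}{r\alpha(r)} .$$

This function is increasing, linear near $0$, and equal to $s^{1/\eta}$ for $s\ge\eta$. On $[0,1]$ it satisfies $T(s)\le s$ and $T'(s)\le1/\eta$. Its inverse has the form $s(t)=t\vartheta(t)$, where $\vartheta$ is smooth, positive and constant near $0$. Extend $\vartheta$ by that constant to $t<0$.

Where $\rho:=\sqrt{m^2+|w|^2}$ is positive, set

$$t:=m/\rho,\qquad s:=t\vartheta(t),\qquad\theta:=\vartheta(t)v/\rho,\qquad \Psi_0:=\chi(|v|/\rho)\,\rho\,\langle w,H(\theta)\rangle .$$

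Here $\chi$ is a smooth cutoff equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. Extended by zero, $\Psi_0$ is homogeneous of degree two and $C^\infty$ off the origin. The cutoff equals $1$ near $K\setminus\{0\}$.

On $K\setminus\{0\}$ we have $\gamma(\theta)\le s\le1$ and $s\alpha(s)\le\eta$. Hence, with constants independent of $\eta$,

$$|\theta|\le\sqrt8,\qquad \alpha(s)|\theta|=O(\eta),\qquad |\alpha'(s)||\theta|=O(\eta). \tag{3.4}$$

At fixed $(m,v)$ one has $\rho\,\partial\theta/\partial\rho=-\alpha(s)\theta$. With $P:=ww^*/\rho^2$, which satisfies $0\preceq P\preceq I$, this gives

$$F_0=\rho\big[(I+P)H(\theta)-\alpha(s)P\nabla H(\theta)\theta\big]. \tag{3.5}$$

By (3.4), $F_0\ne0$ on $K\setminus\{0\}$ when $\eta$ is small.

Suppose that the second assertion in (3.3) fails along a sequence $\eta\downarrow0$. We may take $j$ fixed. For each such $\eta$ there are a point $\xi\in K$ with $\rho=1$ and $\gamma_j(\theta)=\gamma(\theta)$, a unit vector $u$, a number $\mu\ge0$ and a subgradient $\nu\in\partial\gamma_j(\theta)$ such that

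$$\nabla F_0(\xi)^*u+\mu\,\vartheta(t)(-1,\nu,0)=0,\qquad \mu\big(s-\gamma_j(\theta)\big)=0. \tag{3.6}$$

Pass to a subsequence along which $u,P,\theta,s,\alpha(s)$ converge, and mark the limits with bars.

Multiplying (3.6) by $\xi$ and using homogeneity gives $\langle u,F_0(\xi)\rangle=0$. Therefore

$$\big\langle(I+\bar P)\bar u,\,H(\bar\theta)\big\rangle=0. \tag{3.7}$$

The $v$-component of (3.6), together with (3.4) and (3.5), shows that

$$-\mu\nu\ \longrightarrow\ \nabla H(\bar\theta)^*\big(I+(1-\bar\alpha)\bar P\big)\bar u . \tag{3.8}$$

We claim that this limit is zero. Otherwise $\mu>0$ eventually, and hence $\gamma_j(\theta)=s$. There are two cases.

If $\bar s=1$, then $\gamma_j(\bar\theta)=\gamma(\bar\theta)=1$, and (3.8) places $\nabla\gamma_j(\bar\theta)$ in the range of $\nabla H(\bar\theta)^*$. This contradicts Lemma 3.1.

If $\bar s<1$, fix $s_0\in(1/2,1)$ with $s\le s_0$ eventually. Then $w\ne0$, and the curve

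$$r\mapsto\Big(T(r),\ \frac{\theta}{\vartheta(T(r))},\ \sqrt{1-T(r)^2}\,\frac w{|w|}\Big)$$

passes through $\xi$ at $r=s$. Both $\rho$ and $\theta$ are constant along it. Its scalar product with $(-1,\nu,0)$ is $(s-r)/\vartheta(T(r))$. Multiplying (3.6) by its velocity and using (3.4) and (3.5), we obtain

$$\mu=\Big\langle u,\frac{dF_0}{dr}\Big\rangle=O\big(T(s)T'(s)+|\alpha'(s)||\theta|\big)=O\big(s_0^{1/\eta}/\eta+\eta\big)\to0 .$$

Since $\nu$ is bounded, this proves the claim.

It follows that $(I+(1-\bar\alpha)\bar P)\bar u$ is a nonzero multiple of $H(\bar\theta)$. This contradicts (3.7), because the matrix $(I+\bar P)(I+(1-\bar\alpha)\bar P)^{-1}$ is positive definite. Thus (3.3) holds for all small $\eta$. △

Condition (3.3) is robust enough to allow polyhedral data.

**Theorem 3.3 (regular partial gradient with an isolated zero).** *There are polyhedral norms $\gamma_{\pm1}$ on $\mathbb R^4$ and a PLQ function $\Psi\in\mathcal X_8$ such that $F:=\nabla_w\Psi$, restricted to the cone $K$ in (3.2), is a Lipschitz quotient onto $\mathbb R^3$ and vanishes only at the origin.*

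**Proof.** There is $c>0$ such that, for all norms $\gamma_{\pm1}$ sufficiently close to (3.1),

$$|F_0(\xi)|\ge2c|\xi|,\qquad \operatorname{dist}\big(0,\nabla F_0(\xi)^*u+N(\xi;K_j)\big)\ge2c \tag{3.9}$$

whenever $\xi\in K\setminus\{0\}$, $\gamma_j(v)=\gamma(v)$ and $|u|=1$. Otherwise we could normalize $|\xi|=1$ and pass to a limit contradicting (3.3). In that passage the normals $\mu(-1,\nu,0)$ stay bounded, and subgradients of the converging norms cluster at subgradients of the limit norms.

Fix polyhedral norms for which (3.9) holds. By Lemma 2.2, choose a PLQ function $\Psi$ within distance $c$ of $\Psi_0$ in $\mathcal X_8$. Then $F-F_0$ is $c$-Lipschitz, and $|F(\xi)|\ge c|\xi|$ on $K$.

Given $\xi_0\in K$ and $p\in\mathbb R^3$, let $\xi$ minimize

$$|F(\cdot)-p|+\tfrac c2|\cdot-\xi_0| \tag{3.10}$$

over $K$. Then $|\xi-\xi_0|\le\frac2c|F(\xi_0)-p|$, so it suffices to prove that $F(\xi)=p$.

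Assume first that $\xi\ne0$ and $F(\xi)\ne p$. Choose $j$ with $\gamma_j(v)=\gamma(v)$. The function

$$|F_0(\cdot)-F_0(\xi)+F(\xi)-p|+\tfrac{3c}2|\cdot-\xi|$$

attains its minimum over the convex set $K_j$ at $\xi$. The first-order condition for this minimum contradicts (3.9). Hence either $F(\xi)=p$ or $\xi=0$.

If $\xi_0\ne0$ and $p$ is close to $F(\xi_0)$, then $\xi\ne0$. Thus $F(K\setminus\{0\})$ is open. It is also closed in the connected set $\mathbb R^3\setminus\{0\}$, since $|F(\xi)|\ge c|\xi|$. Therefore $F(K)=\mathbb R^3$.

Finally, for $p\ne0$ choose $\xi_1\in K$ with $F(\xi_1)=p$. Then $|\xi_1|\le|p|/c$, so (3.10) is smaller at $\xi_1$ than at $0$. Hence $\xi=0$ occurs only when $p=0=F(\xi)$. △

## 4 Subdifferential MOPECs with Prescribed Feasible Sets

We now remove the restriction $\xi\in K$ by absorbing it into the potential. The device applies to any Lipschitz inequality, and this is how the prescribed set enters. It begins with a standard extension formula of Whitney type.

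**Lemma 4.1 (folding over a Lipschitz graph).** *Let $\ell\colon\mathbb R^n\to\mathbb R$ be Lipschitz. There is a $C^{1,1}$ function $\Phi(z,\lambda)$ on $\mathbb R^n\times\mathbb R$ such that $\nabla\Phi(z,0)=(0,\ell(z))$ and the partial derivative $\tau:=\Phi_\lambda$ satisfies*

$$\tau(z,\lambda')-\tau(z,\lambda)\ge|\lambda'-\lambda|\quad\text{if }0\le\lambda\le\lambda'\text{ or }\lambda'\le\lambda\le0 . \tag{4.1}$$

*If $\ell$ is piecewise affine, then $\Phi$ can be taken PLQ.*

**Proof.** It suffices to find $\Phi_0\in C^{1,1}$ with $\nabla\Phi_0(z,0)=(0,\ell(z))$. Adding a large multiple of $\lambda|\lambda|$ then gives (4.1).

Take a smooth compactly supported function $\phi$ with integral one, and put $\Phi_0:=\lambda\int\ell(z+\lambda e)\phi(e)\,de$. Integration by parts gives

$$\nabla\Phi_0(z,\lambda)=\int\ell(z+\lambda e)\,\Big(-\nabla\phi(e),\ \phi(e)-\operatorname{div}\big(e\phi(e)\big)\Big)\,de .$$

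This mapping is Lipschitz and has the required value at $\lambda=0$.

If $\ell$ is affine on the cells of a finite hyperplane arrangement, choose a vector $e$ parallel to none of the hyperplanes. Put instead $\Phi_0:=\int_0^\lambda\ell(z+re)\,dr$. The $\lambda$-derivative is $\ell(z+\lambda e)$. The $z$-gradient is the sum of the gradients of $\ell$ on the cells, each weighted by the signed time that the segment spends in that cell. By the choice of $e$, these weights are continuous piecewise affine functions of $(z,\lambda)$. △

**Theorem 4.2 (prescribed stationary points).** *Let $k\ge0$, and let $C\subset\mathbb R^k$ be nonempty and closed. There is a $C^{1,1}$ function $\varphi(x,w)$ on $\mathbb R^{k+5}\times\mathbb R^3$ with the following properties:*

*(a) $\nabla_w\varphi\colon\mathbb R^{k+8}\to\mathbb R^3$ is a Lipschitz quotient;*

*(b) $\nabla_w\varphi(x,w)=0$ if and only if $x\in C\times\{0\}$ and $w=0$, and $\nabla\varphi=0$ at these points;*

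*(c) $\nabla_w\varphi$ has no continuous right inverse on any neighborhood of $0\in\mathbb R^3$.*

*If $C$ is a finite union of convex polyhedra, then $\varphi$ can be taken PLQ.*

**Proof.** Take $\gamma,K,\Psi,F$ from Theorem 3.3. Let $d_C$ be the distance to $C$ in the maximum norm. For $z=(\sigma,v)\in\mathbb R^k\times\mathbb R^4$, apply Lemma 4.1 to

$$\ell(z):=\gamma(v)+d_C(\sigma).$$

Since $\tau(z,\lambda)\ge\ell(z)+|\lambda|$, the Lipschitz mapping

$$\Gamma(z,\lambda,w):=\big(\tau(z,\lambda),v,w\big)$$

takes values in $K$. It vanishes exactly when $\sigma\in C$ and $(v,\lambda,w)=0$.

Let us check that $\Gamma$ is a Lipschitz quotient onto $K$. Take $(m',v',w')\in K$ at distance $r$ from $\Gamma(z,\lambda,w)$, and let $L$ be a Lipschitz constant of $\gamma$. Then

$$\gamma(v')+d_C(\sigma)\le m'+(L+1)r\quad\text{and}\quad\gamma(v')\le m' .$$

Move $\sigma$ toward a nearest point of $C$ by at most $(L+1)r$ in the maximum norm. This produces $z'=(\sigma',v')$ with $\ell(z')\le m'$ and $|\tau(z',\lambda)-m'|=O(r)$. By (4.1), $\tau(z',\cdot)$ maps each closed half-line bounded by $0$ onto $[\ell(z'),\infty)$, with a $1$-Lipschitz inverse. Hence $\tau(z',\lambda')=m'$ for some $\lambda'$ with $|\lambda'-\lambda|=O(r)$. All constants are uniform, as required.

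It remains to realize $F\circ\Gamma$, after a change of variables, as a partial gradient. For small $\varepsilon>0$ the mapping

$$\Theta(z,\lambda,w):=\big(z,\ \lambda-\varepsilon\Psi_m(\Gamma(z,\lambda,w)),\ w\big)$$

is a bi-Lipschitz homeomorphism of $\mathbb R^{k+8}$. Write $x=(z,x_0)\in\mathbb R^{k+4}\times\mathbb R$, and consider the $C^{1,1}$ function

$$\mathcal L(x,w,m,\lambda):=\Psi(m,v,w)+\varepsilon^{-1}\big[\Phi(z,\lambda)-m(\lambda-x_0)\big].$$

The equations $\mathcal L_\lambda=\mathcal L_m=0$ say that $m=\tau(z,\lambda)$ and $\Theta(z,\lambda,w)=(x,w)$. They determine $m$ and $\lambda$ as Lipschitz functions of $(x,w)$. Substitute these functions into $\mathcal L$ and call the result $\varphi$.

Because $\mathcal L_m$ and $\mathcal L_\lambda$ vanish at the substituted values, $\varphi$ is differentiable and $\nabla\varphi=\nabla_{(x,w)}\mathcal L$ there. In the variables $(z,x_0,w)$ this reads

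$$\nabla\varphi=\Big((0,\nabla_v\Psi)+\varepsilon^{-1}\nabla_z\Phi,\ \ \varepsilon^{-1}m,\ \ F(m,v,w)\Big). \tag{4.2}$$

Thus $\varphi\in C^{1,1}$ and $\nabla_w\varphi=F\circ\Gamma\circ\Theta^{-1}$, which proves (a).

The zeros of $F\circ\Gamma$ are those of $\Gamma$, and $\Theta$ fixes them because $\nabla\Psi(0)=0$. Every term in (4.2) vanishes at these points. This proves (b).

A continuous right inverse would factor the inclusion of a small centered sphere into $\mathbb R^3\setminus\{0\}$ through $K\setminus\{0\}$. The latter set is star-shaped about $(1,0,0)$, whereas the inclusion is not null-homotopic. This proves (c).

If $C$ is a finite union of polyhedra, then $\ell$ is piecewise affine. With the PLQ choice of $\Phi$, so are $\Gamma$, $\Theta^{-1}$ and the mapping (4.2). △

We can now state the main result.

**Theorem 4.3 (prescribed feasible sets under the Fredholm condition).** *Let $C\subset\mathbb R^k$ be nonempty and closed, and put $d:=k+5$. For $x\in\mathbb R^d$ and $y=(x',w)\in\mathbb R^d\times\mathbb R^3$, let $q(x,y):=-(x,w)$. There is a strongly convex $C^{1,1}$ function $\psi$ on $\mathbb R^{d+3}$ such that the constraint*

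$$0\in q(x,y)+\partial\psi(y) \tag{4.3}$$

*has the feasible set*

$$\Sigma=\big\{(x,y)\ \big|\ x\in C\times\{0\},\ y=(x,0)\big\}$$

*and satisfies the Fredholm condition, with corank three, at every point of $\Sigma$. If $C$ is a finite union of convex polyhedra, then $\psi$ can be taken PLQ.*

**Proof.** Multiply the function $\varphi$ of Theorem 4.2 by a positive constant so that $\nabla\varphi$ is $\frac12$-Lipschitz. Then $\psi(y):=\frac12|y|^2+\varphi(y)$ is strongly convex, and (4.3) becomes

$$x=x'+\nabla_{x'}\varphi(x',w),\qquad\nabla_w\varphi(x',w)=0 .$$

Theorem 4.2(b) gives the stated feasible set. The corank of $\nabla_xq$ is three.

Let $u=(u_1,u_2)$ solve the adjoint inclusion in (2.3). Its $x$-component gives $u_1=0$. By (2.1), its $y$-component then reduces to $0\in\partial\langle u_2,\nabla_w\varphi\rangle(\bar y)$. Theorem 4.2(a) and the criterion (2.4) yield $u_2=0$. △

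Conversely, the feasible set of (1.1) is always closed. It is a finite union of polyhedra when $q,g$ are affine and $\psi$ is PLQ. So, up to linear embedding, the theorem describes all nonempty feasible sets in both classes.

The same phenomenon occurs for variational inequalities over a fixed convex set.

**Corollary 4.4 (variational inequalities with affine data).** *In the setting of Theorem 4.3, let $\Omega:=\operatorname{epi}\psi$. The variational inequality*

$$0\in\big(q(x,y),1\big)+N\big((y,t);\Omega\big)$$

*is solvable if and only if $x\in C\times\{0\}$. Its solution is then unique and satisfies the Fredholm condition.*

**Proof.** The last component forces $t=\psi(y)$ and the normal vector $(\nabla\psi(y),-1)$. The solutions therefore correspond to those of (4.3). Near a solution, the graph of the normal cone mapping is parameterized by

$$(y,\mu)\mapsto\big(y,\psi(y),\mu\nabla\psi(y),-\mu\big),\qquad\mu\text{ near }1 .$$

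This is a Lipschitz graph over $(y,-\mu)$. By scalarization, a solution $(u,u_0)$ of the adjoint inclusion satisfies $\nabla_xq^*u=0$, and zero is a subgradient at $(\bar y,1)$ of

$$(y,\mu)\mapsto\langle u,\ q(\bar x,y)+\mu\nabla\psi(y)\rangle-u_0\mu .$$

The term $(\mu-1)(\nabla\psi(y)-\nabla\psi(\bar y))$ has strict derivative zero at that point. Hence $u$ solves the adjoint inclusion for (4.3), and $u_0=\langle u,\nabla\psi(\bar y)\rangle$. Both vanish by Theorem 4.3. △

By Theorem 4.3, any multiobjective problem with a smooth cost over a nonempty closed subset of $\mathbb R^k$ can be rewritten as a MOPEC that satisfies the qualification conditions of [11, Theorem 5.2]. The preference and the local solutions are unchanged. We record three consequences.

**Corollary 4.5 (limits of the Fredholm condition in MOPECs).** *The constraints of Theorem 4.3 have the following properties.*

*(i) For $k=0$ there are five parameters, the potential is PLQ, and the origin is the only feasible point.*

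*(ii) If $C$ is totally disconnected, then for every $C^1$ cost $f$ with values in $\mathbb R^n$, every $(\bar x,\bar y)\in\Sigma$ and every $z^*\in\mathbb R^n$, there is $u$ with*

$$0\in\nabla f(\bar x,\bar y)^*z^*+\nabla q^*u+\{0\}\times\partial^2\psi(\bar y)(u).$$

*Thus the optimality inclusion of [11, Theorem 5.2] excludes no feasible point.*

*(iii) For no $C$ does the equation $p\in q(x,y)+\partial\psi(y)$ have a solution $(x(p),y(p))$ that is continuous on a neighborhood of $p=0$.*

**Proof.** Part (i) is a special case of the theorem. Part (iii) follows from Theorem 4.2(c) by taking $p\in\{0\}\times\mathbb R^3$.

In (ii), each point of $\Sigma$ has arbitrarily small neighborhoods in $\Sigma$ that are compact and relatively open. Maximizing linear functions over them shows that $N((\bar x,\bar y);\Sigma)$ is the whole space. The assertion follows from the estimate $N((\bar x,\bar y);\Sigma)\subset\nabla G^*N(G(\bar x,\bar y);D)$, which holds under (2.2) by [13, Theorem 6.14]. △

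## 5 Equilibrium Constraints with Nonisolated Solutions

We return to the general constraint (1.1) with $d\ge1$, and assume (2.2) at $\bar\zeta=(\bar x,\bar y)\in\Sigma$. Put $A:=\nabla G(\bar\zeta)$. The Minty mapping

$$M(z):=\big(\operatorname{prox}_\psi z,\ z-\operatorname{prox}_\psi z\big)$$

is a bi-Lipschitz parameterization of $D$, whose inverse adds the two components. Define

$$\mathcal R(\zeta,z):=M(z)-G(\zeta),\qquad\mathcal R\colon\mathbb R^{2l+d}\to\mathbb R^{2l}.$$

The zeros of $\mathcal R$ are the points $(\zeta,g(\zeta)-q(\zeta))$ with $\zeta\in\Sigma$. Let $(\bar\zeta,\bar z)$ be the zero corresponding to $\bar\zeta$.

If $z^*$ is a Fréchet subgradient of $\langle\omega,M\rangle$ at $z$, then $(z^*,z^*)-\omega\in\widehat N(M(z);D)$. Consequently $0\in\partial\langle\omega,\mathcal R\rangle(\bar\zeta,\bar z)$ implies $A^*\omega=0$ and $-\omega\in N(G(\bar\zeta);D)$. By (2.2) and (2.4), $\mathcal R$ is metrically regular, and hence open, near $(\bar\zeta,\bar z)$.

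**Theorem 5.1 (corank at most two).** *Let $d\ge1$, and suppose that the Fredholm condition holds at $\bar\zeta\in\Sigma$ with corank $\kappa\le2$. Then $\bar\zeta$ is not isolated in $\Sigma$.*

**Proof.** Let $W:=\ker A^*$, and let $\pi$ be the orthogonal projection onto $W^\perp$. The mapping $\pi\circ G$ is a $C^1$ submersion near $\bar\zeta$. Hence the set

$$\mathcal R^{-1}(W)=\{(\zeta,z)\mid\pi G(\zeta)=\pi M(z)\}$$

is locally homeomorphic to $\mathbb R^{d+\kappa}$. Near $(\bar\zeta,\bar z)$, the restriction of $\mathcal R$ to this set is an open mapping into $W$.

Suppose that $\bar\zeta$ is isolated. We then obtain a continuous mapping $R$ from a closed ball $B\subset\mathbb R^{d+\kappa}$ into $\mathbb R^\kappa$ that is open on the interior and vanishes only at the center. For $\kappa=0$ this is impossible. For $\kappa=1$ the punctured ball is connected, so $R$ has constant sign on it, contrary to openness at the center.

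For $\kappa=2$ the punctured ball is simply connected. Hence $R=e^S$ on it for a continuous complex-valued function $S$, which is open at interior points. Choose $0<r<\min_{\partial B}|R|$. The set $\{|R|=r\}$ is a nonempty compact subset of the punctured open ball, so $\operatorname{Im}S$ attains a maximum on it. This contradicts the openness of $S$. △

Together with Corollary 4.5(i), this shows that three is the least corank in which an isolated feasible point can occur.

The class of potentials also matters. Call $\psi$ *conic* at $G(\bar\zeta)$ if $M$ is directionally differentiable at $\bar z$ and the range of $M'(\bar z;\cdot)$ is

$$\mathcal T=\{(a,Ba+b)\mid b\in N(a;V)\}$$

for some closed convex cone $V$ and some matrix $B$. Convex piecewise linear functions have this property [13, 13.9 and 13.40]. So do indicators of $C^2$-cone reducible sets, including the second-order and semidefinite cones; see [2, Theorem 7.2] and [3, §3.4.4].

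**Theorem 5.2 (conic potentials).** *Let $d\ge1$. Suppose that the Fredholm condition holds at $\bar\zeta\in\Sigma$ and that $\psi$ is conic at $G(\bar\zeta)$. Then there is $c>0$ such that, for all small $r>0$, the part of $\Sigma$ within distance $r$ of $\bar\zeta$ has $d$-dimensional Hausdorff measure at least $cr^d$.*

**Proof.** Let $D_V:=\operatorname{gph}N(\cdot;V)$, and let $\Pi$ denote metric projection. For $\omega=(a,b)$ and $\varepsilon>0$ put

$$v:=\Pi_Va,\qquad v^*:=\Pi_{V^\circ}(b+v/\varepsilon),\qquad\beta(\omega):=\big(\Pi_V(v+\varepsilon b),\,v^*\big).$$

The mapping $\beta$ is Lipschitz, and it takes values in $D_V$ by Moreau's decomposition. We have $\langle a,v\rangle=|v|^2$ and $\langle b,v^*\rangle\ge|v^*|^2$. With $T_V(v)$ the tangent cone, we also have

$$|v^*|=\operatorname{dist}(b,V-v/\varepsilon)\ge\operatorname{dist}\big(b,T_V(v)\big),\qquad a-v\in N(v;V).$$

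Convexity of $V$ and closedness of $D_V$ give $N(v;V)\times T_V(v)\subset\widehat N((v,0);D_V)\subset N(0;D_V)$. Therefore

$$\langle\omega,\beta(\omega)\rangle\ \ge\ |v|^2+|v^*|^2-\varepsilon|a||b|\ \ge\ \operatorname{dist}^2\big(\omega,N(0;D_V)\big)-\varepsilon|\omega|^2. \tag{5.1}$$

Write $\mathcal T=\Lambda D_V$, where $\Lambda(a,b):=(a,Ba+b)$. Since $\mathcal T$ is the tangent cone to $D$ at $G(\bar\zeta)$, we have $N(0;\mathcal T)\subset N(G(\bar\zeta);D)$ by [13, Proposition 6.27]. Hence (2.2) makes the function

$$\operatorname{dist}^2\big(\Lambda^*\omega,N(0;D_V)\big)+|A^*\omega|^2$$

positive on the unit sphere. Set $(t_1,t_2):=\Lambda\beta(\Lambda^*\omega)\in\mathcal T$ and $\sigma(\omega):=(-A^*\omega,\,t_1+t_2)$. By (5.1), for small fixed $\varepsilon$,

$$\big\langle\omega,\mathcal R'((\bar\zeta,\bar z);\sigma(\omega))\big\rangle=\langle\omega,(t_1,t_2)+AA^*\omega\rangle>0\quad\text{for }|\omega|=1 .$$

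Since $\mathcal R$ is locally Lipschitz, its difference quotients converge uniformly on bounded sets. So there is $\delta>0$ such that, for small $r$ and all $|e|\le\delta$, the mapping

$$\omega\mapsto\mathcal R\big((\bar\zeta,\bar z)+r\sigma(\omega)+re\big)$$

points outward on the boundary of the unit ball $\mathbb B\subset\mathbb R^{2l}$. By Brouwer's theorem it has a zero in $\mathbb B$.

Thus a ball of radius $\delta r$ in $\mathbb R^{2l+d}$ lies in $Z_r-r\sigma(\mathbb B)$, where $Z_r$ is the set of zeros of $\mathcal R$ within distance $O(r)$ of $(\bar\zeta,\bar z)$. For $\varrho\le r$, the $\varrho$-neighborhood of $r\sigma(\mathbb B)$ has volume $O(r^{2l}\varrho^d)$. Every cover of $Z_r$ by balls of radii $\varrho_i\le r$ therefore satisfies $\sum\varrho_i^d\ge c'r^d$, with $c'>0$ independent of $r$. The theorem follows because $Z_r$ is a Lipschitz image of a part of $\Sigma$ within distance $O(r)$ of $\bar\zeta$. △

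Consequently the PLQ potentials of Theorem 4.3 cannot be replaced by piecewise linear ones. Likewise, the set $\Omega$ in Corollary 4.4 is not $C^2$-cone reducible at any solution. We do not know whether the number five of auxiliary parameters is minimal.
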